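# Optimal Sample Complexity of Testing Chordal Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Given i.i.d. samples from a discrete distribution, we want to decide whether it factorizes according to a given graph or is $\varepsilon$-far from every distribution that does. For the path on three vertices this is conditional independence testing, whose sample complexity was recently completed by Seyfried et al. (COLT 2026). We determine the sample complexity for every fixed chordal graph, as a function of all alphabet sizes and of $\varepsilon$, up to polylogarithmic factors. One formula, read off a junction tree, covers both the $\ell_1$ distance and the KL-divergence. It contains infinitely many new exponents, and it shows that running optimal conditional independence tests one at a time can lose a polynomial factor.

We also prove that chordality is necessary for polynomially sublinear testing. On a domain of size $D$, the worst-case sample complexity of a graphical model, or of any hierarchical log-linear model, scales as $D^{2/3}$, $D^{6/7}$ or $D$. The last case occurs exactly when the model is not decomposable.

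**Keywords:** Graphical Models, Conditional Independence Testing, Distribution Testing, Sample Complexity

## 1. Introduction

Distribution testing asks how much data is needed to check a hypothesis about an unknown distribution, especially when the domain is too large for the distribution to be learned. See Canonne (2020) and Balakrishnan and Wasserman (2018) for surveys.

Conditional independence is among the most important such hypotheses, largely because it is the building block of graphical models. Here we ask for the cost of testing the whole model. This is the classical goodness-of-fit problem for large sparse contingency tables (Koehler, 1986; Lauritzen, 1996). We assume no positivity under the null hypothesis and no structure under the alternative.

Let variable $v\in V$ take $d_v$ values, and write $d_A=\prod_{v\in A}d_v$ and $D=d_V$. The maximal cliques $F_1,\dots,F_k$ of a chordal graph can be arranged in a junction tree. Each edge $e$ of this tree carries a separator $S_e$, the intersection of its two cliques. We have $D=\prod_i d_{F_i}/\prod_e d_{S_e}$, and our answer depends on the capped version

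$$D_m:=\frac{\prod_i\min\{d_{F_i},m\}}{\prod_e\min\{d_{S_e},m\}}.$$

We also set $L=\max_i d_{F_i}$. Finally, $U_e$ is the union of the cliques that can be reached from $e$ through edges $f$ with $d_{S_f}\ge d_{S_e}$.

**Prior work:** For disjoint cliques the problem is mutual independence testing, which Diakonikolas and Kane (2016) settled in $\ell_1$ distance. For two cliques $AB$ and $BC$ it is conditional independence testing.

**Theorem 1 (Canonne et al., 2018; Seyfried et al., 2025, 2026)** *Let $d_A\ge d_C$. Testing whether $A$ and $C$ are independent given $B$ has sample complexity*

$$\widetilde\Theta\left(R+\frac{d_B^{3/4}(d_Ad_C)^{1/2}}{\varepsilon}+\min\left\{\frac{d_B^{7/8}(d_Ad_C)^{1/4}}{\varepsilon},\frac{d_B^{6/7}(d_Ad_C)^{2/7}}{\varepsilon^{8/7}}\right\}\right).$$

*Here $R=\sqrt D/\varepsilon^2+(LD)^{1/3}/\varepsilon^{4/3}$ for $\ell_1$, and $R=\min\{L^{1/2}D^{1/4}/\varepsilon,\ (LD)^{1/3}/\varepsilon^{4/3}\}$ for KL.*

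For Bayesian networks of small degree, Arora et al. (2023) obtain the rate $\widetilde\Theta(\sqrt D/\varepsilon^2)$. Canonne et al. (2020) study tests whose alternative is itself a Bayesian network. Neither result covers general chordal models whose clique tables are too large to learn.

**Our Results:** Our first result settles every chordal graph, or equivalently every decomposable model. Throughout, the number of variables is fixed and $\varepsilon$ is below a small constant.

**Result 1 (Decomposable models)** *Consider a decomposable model with $k\ge2$ cliques and all $d_v\ge3$. Let $N^*$ be the least $N>0$ that satisfies both of the following conditions.*

*(I) For every $m\in[N\varepsilon,N]$,*
$$(N\varepsilon)^2\ \ge\ D\,m/\sqrt{D_m}.$$
*For the KL-divergence this is required only when $m\le\max\{L,N\varepsilon\}$.*

*(II) For every edge $e$,*
$$N\varepsilon\ge d_{S_e}\qquad\text{or}\qquad (N\varepsilon)^4\ \ge\ d_{U_e}\,d_{S_e}^2\sqrt{\min\{N,d_{S_e}\}}.$$

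*Then the sample complexity of testing the model is $\widetilde\Theta(N^*)$.*

For $k=2$ this is Theorem 1, which our proofs do not use.¹

Table 1 evaluates the formula for $k$ cliques of size $d^{r+1}$ and separators of size $d^r$. This covers naive Bayes models with $k$ features and $d^r$ classes, as well as inhomogeneous Markov chains of order $r$ and length $r+k$. A single conditional independence test across a separator already has exponent at least $(3r+2k)/4$. This exceeds the true exponent whenever $k\ge3$ and $0<r<2k$.

| Range | $r\le k-2$ | $k-2\le r\le2k$ | $r\ge2k$ |
|---|---|---|---|
| Exponent of $d$ | $\dfrac{r+k}{2}$ | $\dfrac{(k+1)r+2k}{k+2}$ | $\dfrac{6r+2k}{7}$ |

Table 1: Optimal exponents for constant $\varepsilon$. The case $k=2$ was known.

Our second result is a lower bound for all remaining models (Theorem 7). Together with Result 1, it gives a classification.

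**Result 2 (Trichotomy)** *For a hierarchical model with $k\ge2$ facets, let $\alpha$ be the infimum of the exponents $a$ such that $D^a\,\mathrm{poly}(1/\varepsilon)$ samples suffice for all alphabet sizes. For both distances:*

- *$\alpha=2/3$ if the facets are disjoint;*
- *$\alpha=6/7$ for every other decomposable model;*
- *$\alpha=1$ if the model is not decomposable.*

This is a statistical counterpart of the algebraic characterization of decomposability by Geiger et al. (2006).

**Organization of the paper:** Section 2 fixes the definitions, and Section 3 states the four theorems behind our results and explains their ideas. Appendices A to E contain the proofs.

¹ In the instances that Seyfried et al. (2026) use for the middle term, cells are perturbed by a relative amount $\varepsilon$. By our calculation this gives squared Hellinger distance of order $\varepsilon^2$, rather than the order $\varepsilon$ stated in their Lemma 31. The instances in Appendix C do have distance of order $\varepsilon$, so they confirm the stated bound.

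## 2. Formal Problem Definitions and Notations

**Definition 2 (Hierarchical model)** *Let $F_1,\dots,F_k$, with $k\ge2$, be subsets that cover $V$, none containing another. They are called facets. Let $\mathcal C$ be the closure of the set of functions $\prod_i\psi_i(x_{F_i})$ with $\psi_i\ge0$. The model consists of the probability distributions in $\mathcal C$.*

The *interaction graph* joins two variables if they share a facet. In a graphical model, the facets are the maximal cliques. The model *induced* on $W\subseteq V$ has as facets the maximal sets among the $F_i\cap W$. Freezing the variables outside $W$ shows that its lower bounds transfer to the full model.

A model is *irreducible* if its interaction graph cannot be disconnected by deleting a subset, possibly empty, of a facet.

**Definition 3 (Decomposable model)** *A model is decomposable if its facets are the nodes of a junction tree, that is, a tree in which the facets containing any given variable form a subtree.*

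We may root the tree at any facet $F_1$ and list parents before children. Then $S_i=F_i\cap(F_1\cup\dots\cup F_{i-1})$ is the separator above $F_i$, and $S_1=\emptyset$. We use the following standard facts (Lauritzen, 1996).

- The distribution $P^*(x)=\prod_iP(x_{F_i}\mid x_{S_i})$ minimizes $\mathrm{KL}(P\|\cdot)$ over the model.
- A graphical model is decomposable exactly when its graph is chordal.
- A non-decomposable model induces an irreducible model with at least two facets. To find it, split repeatedly along separating subsets of facets.

**Problem 1 (Model testing)** *Let $\Delta$ be the $\ell_1$ distance or the KL-divergence. Given $N$ i.i.d. samples from $P$, decide with probability $2/3$ whether $P$ lies in the model or $\Delta(P,Q)\ge\varepsilon$ for all $Q$ in the model. The least such $N$ is $\mathrm{SC}_\Delta$.*

**General Notation:** The constants $C,c>0$ depend only on $|V|$ and may change from line to line. We set $\ell=\lceil C\log(D/\varepsilon)\rceil$, and $t$ is a sufficiently large fixed power of $\ell$. A tilde hides powers of $\ell$. We write $g(m)=m/\sqrt{D_m}$.

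A measure $p$ has total mass $|p|$, and $h(p)=\inf_{q\in\mathcal C}\|\sqrt p-\sqrt q\|_2^2$ is its squared Hellinger distance from $\mathcal C$. A *Poisson sample* of $p$ consists of independent $\mathsf{Poi}(p(x))$ counts.

## 3. Overview of Techniques

### 3.1. Overview of the Tester

**Theorem 4** *For every decomposable model, $\mathrm{SC}_\Delta=\widetilde O(N^*)$.*

We cut the junction tree at its smallest separator, test conditional independence across the cut, and recurse. Following Canonne et al. (2018) and Seyfried et al. (2025), we use a four-sample statistic on rare separator values, and resampling with bucketed $\ell_2$ tests on frequent ones. The gain comes from bucketing by all cliques at once. The null hypothesis then limits the collisions in each bucket, and the tester rejects if it sees too many.

### 3.2. Overview of Lower Bounds for Condition (I)

**Theorem 5** *If all $d_v\ge3$ and (I) fails at $N'$, then $\mathrm{SC}_\Delta=\widetilde\Omega(N')$.*

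We hide about $m$ heavy entries in every large clique table. This extends the heavy and light symbols of Canonne et al. (2018) and Seyfried et al. (2026). The heavy entries combine into about $D_m$ heavy cells, whose collision count fluctuates by $m/\sqrt{D_m}$. A violation of mass $\varepsilon$ adds about $(N\varepsilon)^2/D$ collisions. We show that these can be attributed to hidden entries that no other sample has used.

### 3.3. Overview of Lower Bounds for Condition (II)

**Theorem 6** *If all $d_v\ge3$ and (II) fails at $N'$, then $\mathrm{SC}_\Delta=\widetilde\Omega(N')$.*

For two cliques, Canonne et al. (2018) and Seyfried et al. (2026) match three moments and mask the fourth with dummy values of $B$. We keep both ideas. Their analysis sums over independent values of $B$, however, and a junction tree with several different separators has no such decomposition.

We instead interpolate between the hypotheses through local gadgets. Suitable gadgets exist because a nonnegative cubic that vanishes on the model is zero. The fourth-order remainder is a signed mixture of small clusters of samples, and we show that the dummy part can reproduce each cluster exactly.

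### 3.4. Overview of Lower Bounds for Non-Decomposable Models

**Theorem 7** *Let $F\ne F'$ be facets of an irreducible model. Let $\kappa$ be the minimum of $d_T$ over the sets $T$ that meet every path from $F$ to $F'$ in the interaction graph, including one-vertex paths. If all $d_v\ge(\log D)^C$ and $\varepsilon\le(\log D)^{-C}$, then $\mathrm{SC}_\Delta=\widetilde\Omega(\kappa/\varepsilon)$.*

We copy information along the paths to create about $\kappa$ strata. Each stratum is supported on a long cycle, where the only constraint has high degree and is hidden by Chebyshev moment matching (compare Wu and Yang, 2019).

For example, take $M\ge9$ variables with alphabet $[d]$ and remove two edges from the complete graph. If the edges share an endpoint, Result 1 gives the exponent $(6M-12)/7$. If they are disjoint, Theorem 7 gives at least $M-2$, the exponent of the number of parameters.

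## Conclusion

We determined the sample complexity of testing every decomposable model, and showed that no other hierarchical model has a polynomially sublinear tester for all alphabet sizes. For non-decomposable models we obtain the worst-case exponent, but not the complexity for each choice of alphabets. That question remains open, as does the dependence on the number of variables.

## Appendix A. Extended Preliminaries

We use two identities for a Poisson process $\omega$ with finite intensity $\mu$ (Last and Penrose, 2017).

- *Mecke's formula*, which can be iterated: $\mathbb E\sum_{b\in\omega}f(b,\omega)=\int\mathbb Ef(b,\omega+b)\,d\mu(b)$.
- The *perturbation formula*: if $\mu_\theta$ is affine in $\theta$ and $f$ is bounded, then $\frac{d}{d\theta}\mathbb Ef(\omega)=\int\mathbb E[f(\omega+b)-f(\omega)]\,d\dot\mu_\theta(b)$.

### A.1. Properties of the Formula

For $i\ge2$, the ratio $\min\{d_{F_i},m\}/\min\{d_{S_i},m\}$ is nondecreasing in $m$ and lies in $[1,d_{F_i}/d_{S_i}]$. Hence, for $\tau\ge1$,

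$$\min\{m,D\}\le D_m\le D,\qquad g(\tau m)\le\tau g(m),\qquad g(m/\tau)\le\tau^kg(m).\tag{1}$$

Moreover, $Dg(m)$ does not increase when we pass to a subtree.

By (1), if (I) and (II) hold at $N$, they hold at $\tau N$ with all right-hand sides multiplied by $\tau$. If one of them fails at $N$, for some $m$ or $e$, then it fails at $N/\tau$, for $m/\tau$ or $e$, even with the right-hand sides divided by $\tau$.

### A.2. Normalization and Poissonization

In the lower bounds we reserve the last symbol of every alphabet and work on the remaining *reduced domain*. This changes $d_A$ and $D_m$ by constant factors, and we keep the same notation.

**Lemma 8** *Let $N$ exceed a large constant, and let $p^0,p^1$ be random measures on the reduced domain. Suppose that:*

1. *$p^0\in\mathcal C$ with probability $0.99$, and $p^0$ depends only on the variables of one fixed connected component;*
2. *with probability $0.9$, $|p^1|\le KN$ and $h(p^1)\ge(K+2)N\varepsilon$;*
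3. *the Poisson samples of $p^0$ and $p^1$ are within total variation distance $0.01$.*

*Then $\mathrm{SC}_\Delta>N$ for both distances.*

**Proof** Add mass $2N$ to both measures, placed on the reserved symbols in that component and uniformly on the reduced alphabets elsewhere. By connectivity, this preserves membership in $\mathcal C$.

Restricting to the reduced domain also preserves $\mathcal C$. Hence, after normalization, the second measure has $h\ge\varepsilon$, and both distances dominate $h$. Each Poisson sample contains $N$ i.i.d. samples with probability $0.99$. A tester would therefore distinguish the two with advantage above $0.1$, contradicting assumption 3. ∎

### A.3. Distance from the Model

In a decomposable model, choose two variables that share no facet, such as private variables of two leaves. Pair up their symbols and fix all other coordinates. This gives at least $D/9$ disjoint $2\times2$ *blocks*, and every $q\in\mathcal C$ has zero determinant on each block.

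**Lemma 9** *Let the $\xi_x$ be independent $\mathsf{Poi}(1)$ variables and let $u>0$. Suppose that $p=p'+u\xi$ on at least $D/20$ blocks, where $p'$ is fixed and $0\le p'\le Ku$. For large $D$, with probability $0.99$ we have $h(p)\ge c_KuD$.*

**Proof** Set the off-diagonal values of $\xi$ in a block to zero. The mixed difference of the determinant over diagonal values in $\{0,1\}^2$ equals $u^2$. Hence the determinant has modulus at least $u^2/4$ for one of these four outcomes, and each outcome has probability $e^{-4}$. By compactness and scaling, such a block contributes at least $c_Ku$ to $h(p)$. The blocks are independent, so Chebyshev's inequality finishes the proof. ∎

**Lemma 10** *For a decomposable model with all $d_v\ge3$, we have $\mathrm{SC}_{\ell_1}\ge c\sqrt D/\varepsilon^2$ and $\mathrm{SC}_{\mathrm{KL}}\ge c\sqrt D/\varepsilon$.*

**Proof** Following Paninski (2008), perturb the constant measure $u$ on each block by $\pm\eta u$ in a checkerboard pattern, with an independent sign for each block. The Poisson samples satisfy $1+\chi^2\le\cosh(4u\eta^2)^{D/4}\le\exp(2Du^2\eta^4)$. Each block has smallest singular value $2\eta u$.

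For $\ell_1$, take $u=2N/D$ and $\eta=C\varepsilon$. For KL, take $u=c/\sqrt D$ and $\eta=1/2$, and apply Lemma 8. ∎

## Appendix B. Upper Bound Proof

We prove Theorem 4. Let $N=tN^*$ and $n=N\varepsilon$. Conditions (I) and (II) hold with a spare factor $t$. Taking $m=n$ in (I) gives $n\ge t\sqrt D$. Each test below is repeated $O(\ell)$ times so that we can take union bounds.

**Lemma 11 (Chan et al., 2014; Diakonikolas and Kane, 2016)** *Given $b\ge1$ and Poisson samples $X,Y$ of $p,q$, one can, with probability $0.9$, accept if $p=q$ and $\|p\|_2\le b$, and reject if $\|p-q\|_2^2\ge Cb$.*

**Proof** Put $\sigma=\|p+q\|_2$. The statistic $\sum(X+Y)(X+Y-1)$ has mean $\sigma^2$ and variance at most $2\sigma^2+4\sigma^3$. The statistic $\sum[(X-Y)^2-X-Y]$ has mean $\|p-q\|_2^2$ and variance at most $2\sigma^2+4\sigma\|p-q\|_2^2$. Reject if the first exceeds $C'b^2$ or the second exceeds $C'b$, and apply Chebyshev's inequality. ∎

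### B.1. Reduction to One Separator

Let $\rho$ be the $\ell_1$ distance. In the KL case, let $\rho(P,Q)=\|\sqrt P-\sqrt Q\|_2$ instead.

If $\mathrm{KL}(P\|P^*)\ge\varepsilon$, then $\rho(P,P^*)^2\ge c\varepsilon/\ell$. To see this, use $P^*\ge P^k$ and the elementary bound
$$x\log(x/y)-x+y\le C\,(1+\log_+(x/y))\,(\sqrt x-\sqrt y)^2.$$
Cells with $P^*<P\le(\varepsilon/D)^C$ contribute at most $\varepsilon/2$ to the divergence. On all other cells, $\log_+(P/P^*)\le C\ell$.

Split the tree recursively, always at a smallest separator. For a subtree $T$, let $\delta(T)=\rho(P,P^*)$, computed on its variables. This is zero for a single facet.

Suppose $T$ splits at $S$ into $T'$ and $T''$. Let $Q$ have the same marginals as $P$ on $T'$ and $T''$, with the two sides independent given $S$. Replace the marginal on $T'$ and then the conditional kernel on $T''$. The triangle and data processing inequalities give
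$$\rho(Q,P^*)\le\delta(T')+2\delta(T'').$$

Start from the whole tree, and move to a child whenever its $\delta$ exceeds one hundredth of the current value. We stop at a split where $\delta$ is at least $100^{-k}$ times its initial value, and

$$\rho(Q,P^*)\le0.03\,\delta,\qquad\rho(P,Q)\ge0.97\,\delta.\tag{2}$$

The tester examines all $k-1$ splits. From now on, all notation refers to the subtree of one split. By Section A.1 and the definition of $U_e$, conditions (I) and (II) still hold for it, with $D$ in place of $d_{U_e}$.

Put $p=NP$, $q=NQ$ and $p^*=NP^*$. Define $\phi=|p-q|$ for $\ell_1$, and $\phi=(\sqrt p-\sqrt q)^2-(\sqrt{p^*}-\sqrt q)^2$ for KL. Under the alternative, (2) gives $\sum_x\phi(x)\ge cn/\ell$ at some split.

We always have $\phi\le|p-q|$. For KL we also have

$$\phi\le4(p-q)^2/p^*.\tag{3}$$

Indeed, this is immediate if $\max\{p,q\}\ge p^*/4$, and otherwise $\phi\le0$.

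### B.2. Buckets

Draw a preliminary Poisson sample. For every facet or separator $W$, let $\Lambda_W(x)$ be the count of $x_W$ plus $\ell$, rounded up to a power of two. With high probability, for all $W$ and $x$,
$$(p(x_W)+\ell)/2\le\Lambda_W(x)\le4(p(x_W)+\ell).$$
Call $x_W$ *light* if $\Lambda_W\le8\ell$ and *heavy* otherwise. Heavy values satisfy $p(x_W)\ge\Lambda_W/8>\ell$.

The cells with light $x_S$ form one part. The remaining cells are grouped into $\ell^{O(1)}$ *buckets* according to the vector $(\Lambda_W)_W$. Under the alternative, $\phi$ sums to at least $n_1:=n/\ell^C$ on the light part or on some bucket.

**The light part.** Write a sample with separator value $\sigma$ as $(a,c)$, according to the two sides of the split. For each light $\sigma$ that occurs at least four times, compute
$$\langle\delta_{a_1c_1}-\delta_{a_1c_2},\ \delta_{a_3c_3}-\delta_{a_3c_4}\rangle$$
from four of its samples, and sum the results. The terms are independent and lie in $[-2,2]$, so the variance is at most $4\min\{N,d_S\}$. The mean is zero under the null hypothesis.

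Let $\eta_\sigma\le2$ be the $\ell_1$ distance between $P(\cdot|\sigma)$ and $Q(\cdot|\sigma)$. Suppose that $\sum p(\sigma)\eta_\sigma\ge n_1$, summing over light $\sigma$. By the Cauchy–Schwarz and Hölder inequalities, the mean is at least
$$c\sum_\sigma\Big(\frac{p(\sigma)}{\ell}\Big)^4\eta_\sigma^2\,\frac{d_S}{D}\ \ge\ \frac{c\,n_1^4}{\ell^4Dd_S^2}.$$
In this case $n_1\le32\ell d_S$, which excludes $n\ge td_S$. So the second alternative of (II) holds, and the mean exceeds $100\sqrt{\min\{N,d_S\}}$. We reject above half of this value.

**The buckets.** On heavy separator values we can simulate a Poisson sample of $q$. Replace the second side of each sample by that of a fresh sample with the same separator value. A reserve of $\mathsf{Poi}(4N)$ samples suffices with high probability.

Skip every bucket in which the two Poisson samples together have fewer than $n_1/2$ points. With high probability, no bucket with $\sum\phi\ge n_1$ is skipped. Under the null hypothesis, every remaining bucket has mass at least $n_1/8$.

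**Lemma 12** *Under the null hypothesis, a bucket $\Omega$ of mass $m=p(\Omega)$ satisfies $|\Omega|\,\|p_\Omega\|_2\le\ell^CDg(m)$.*

**Proof** Put $\beta=\prod_i\Lambda_{F_i}/\prod_{i\ge2}\Lambda_{S_i}$. Since $x/y\le(x+\ell)/(y+\ell)$ for $x\le y$, we have $p^*\le C\beta$ on $\Omega$.

If all facet values are heavy, then also $p^*\ge c\beta$. In that case $|\Omega|\,\|p_\Omega\|_2\le Cm\sqrt D\le CDg(m)$.

Otherwise, root the tree at a light facet. Put $M_W=\Lambda_Wd_W$ and $m_W=\max\{m,d_W\}$. We always have $M_W\ge m_W/2$, and $M_W\le8\ell m_W$ when $W$ is light.

If $F_i$ is heavy, each value of $S_i$ has at most $16\Lambda_{S_i}/\Lambda_{F_i}$ extensions to $F_i$ within the bucket. Hence $|\Omega|\le D\prod_{i\ge2}\varphi_i$, where $\varphi_i=16M_{S_i}/M_{F_i}$ for heavy facets and $\varphi_i=1$ for light ones. In both cases
$$\varphi_iM_{F_i}/M_{S_i}\le16\ell\,m_{F_i}/m_{S_i}.$$
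Multiplying these bounds gives
$$|\Omega|\beta\le(16\ell)^k\frac{\prod_im_{F_i}}{\prod_{i\ge2}m_{S_i}}=(16\ell)^k\frac{Dm}{D_m}.$$
The claim follows from $\|p_\Omega\|_2^2\le Cm\beta$ and $|\Omega|\le D$. ∎

For $\ell_1$, apply Lemma 11 to each remaining bucket with $b=n_1^2/(C|\Omega|)\ge1$. By Cauchy–Schwarz, it rejects if $\sum_\Omega|p-q|\ge n_1$. Under the null hypothesis, $m$ is within a factor $\ell^C$ of the range in (I). Lemma 12 and (1) then give $\|p_\Omega\|_2\le\ell^Cn^2/(t|\Omega|)\le b$, so the test accepts.

For KL, the same test works on every bucket with a light facet, because then $m\le16\ell L$.

On the other buckets we have $c\beta\le p^*\le C\beta$, and we take $b=\max\{1,C\beta\sqrt D\}$. The null hypothesis is accepted. If $\sum_\Omega\phi\ge n_1$, then (3) and Cauchy–Schwarz give
$$\|(p-q)_\Omega\|_2^2\ge\max\{c\beta n_1,\ n_1^2/D\}\ge Cb,$$
because $n\ge t\sqrt D$. This proves Theorem 4. ∎

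## Appendix C. Lower Bound Proof for Condition (I)

We prove Theorem 5. Suppose that (I) fails at $N'$ for $m'$. If $m'>L$, the failure reads $(N'\varepsilon)^2<m'\sqrt D$. Since $m'\le N'$, and $m'=N'\varepsilon$ for KL, Lemma 10 gives the claim. It also does so if $N'\le t\sqrt D/\varepsilon$.

Otherwise put $N=N'/t$, $m=m'/t$ and $n=C_0N\varepsilon\le N$, where $C_0$ is a large constant. By Section A.1,

$$\sqrt D\le m\le N,\qquad n\le C_0m,\qquad m\le CL/t,\qquad n^2\le CDg(m)/t.\tag{4}$$

### C.1. Construction of Hard Instances

Root the tree at a largest facet, and call $F_i$ *large* if $d_{F_i}>m$. For each large facet, and each value of $S_i$, create a *row* of
$$r_i=\big\lceil3^{i+1}\big((m+n)/d_{S_i}+\ell\big)\big\rceil$$
*slots*. Every slot carries an independent uniform label, which is a value of $F_i\setminus S_i$.

Samples are generated facet by facet.

1. At the root, $\mathsf{Poi}(n)$ samples draw a uniform value, and $\mathsf{Poi}(m)$ samples read the label of a random slot.
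2. At a later large facet, a sample draws a uniform value with probability $1/2$. Otherwise it reads a random slot of its current row.
3. At every other facet, it draws a uniform value.

Given the labels, this is a Poisson sample of a measure $p^0\in\mathcal C$. Large facets intersect pairwise because $m\ge\sqrt D$, so $p^0$ depends on one component only.

Let $k'$ be the number of large facets other than the root. The samples that never read a slot contribute the constant $u=2^{-k'}n/D$. Write $p^0=p'+u$, and define $p^1=p'+u\xi$ with $\xi$ as in Lemma 9.

By (4), $r_1\le L/100$. So at most $D/100$ cells agree with a root label. On the other cells $p'$ has total mass at most $n$, so at most $D/100$ of them have $p'>100\cdot2^ku$. Lemma 9 gives $h(p^1)\ge cn$ with probability $0.99$. Also $|p^1|\le CN$ with probability $0.99$. These constants do not depend on $C_0$, so assumptions 1 and 2 of Lemma 8 hold for large $C_0$.

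### C.2. Masking One Collision

Let $Z$ be the Poisson sample of $p'$. A *route* chooses a slot in the current row at each large facet, and a value at every other facet. There are $D'\le(C\ell)^kD_m$ routes. Each is followed by $\mathsf{Poi}(\gamma)$ samples, where $\gamma=2^{-k'}m/D'\le1$. Put $\mu_j=D'\gamma^j/j!\le m$ for $j\ge1$.

**Lemma 13** *If $x$ is an independent uniform cell, then $\mathrm{TV}(Z,Z+j\delta_x)\le C/\sqrt{\mu_j}$.*

**Proof** We first bound the number of used slots. We claim that, with high probability, every marginal of $p^0$ on a set $A\subseteq F_i$ is at most $3^i((m+n)/d_A+\ell)$.

Argue by induction, conditioning on the labels of earlier facets. The bound for $A\cap S_i$ shows that the mean is at most a third of the claimed value. The labels of $F_i$ contribute independent terms, each at most $1$ by the choice of $r_i$. A Chernoff bound gives failure probability $e^{-\ell}$ for each marginal value.

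A Poisson tail bound now shows that at most half of the slots in every row are used, except with probability $CDe^{-\ell}\le1/m$.

Choose a random route by taking a uniform *unused* slot at each large facet and a uniform value elsewhere. Add $j$ samples on this route. Declare failure if the route meets a row that is more than half used, and in that case complete the cell uniformly.

Condition on the *histories* of all samples, meaning their cells and the slots they read. The labels of unused slots remain independent and uniform. Hence the added cell is uniform and independent of the histories.

Now consider the space of labels and histories. On the event of no failure, the new law has density
$$\mathcal L=\frac1{\mu_j}\sum_\pi\ \prod_{i\text{ large}}\frac{r_i}{u_i(\pi)}$$
with respect to the original law. Here $u_i(\pi)$ counts the slots in the $i$th row of $\pi$ that are unused once the samples on $\pi$ are removed. The sum runs over routes that carry exactly $j$ samples, share no slot with other samples, and have all $u_i\ge r_i/2$. In particular, $1-1/m\le\mathbb E\mathcal L\le1$.

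The second moment $\mathbb E\mathcal L^2$ is the expectation of $\mathcal L$ after planting. The planted route contributes at most $2^k/\mu_j$. Every other contributing route contributed before planting. Its term grows by a factor at most $1+2/r_i$ for each row that it shares with the planted route. Given the histories, it shares the $i$th row with probability $1/d_{S_i}$. Since $r_id_{S_i}\ge m$,
$$\mathbb E\mathcal L^2\le2^k/\mu_j+1+C/m.$$
Thus $\mathbb E(\mathcal L-1)^2\le C/\mu_j$, which proves the lemma. ∎

### C.3. Bounding the Total Variation Distance

A $\mathsf{Poi}(u\xi_x)$ count has the law of $\sum_{j\ge1}j\,\mathsf{Poi}(e^{-u}u^j/j!)$, with independent summands. So both data sets arise from $Z$, together with a Poisson sample of the constant $ue^{-u}$, by adding points at independent uniform cells.

For $p^0$ we add at most $Du^2$ single points in expectation. For $p^1$ we add at most $Du^j/j!$ points of multiplicity $j$ in expectation, for each $j\ge2$.

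Adding independent points cannot increase total variation distance. Moreover, (4) gives $u^2\le Cm/(tD_m)\le\gamma$. By Lemma 13 and the triangle inequality, the distance is at most
$$\frac{CDu^2}{\sqrt{\mu_1}}+C\sum_{j\ge2}\frac{Du^j}{j!\sqrt{\mu_j}}\ \le\ \frac{CDu^2}{\gamma\sqrt{D'}}\ \le\ \frac{\ell^Cn^2}{Dg(m)}\ \le\ 0.01.$$
Lemma 8 proves Theorem 5. ∎

## Appendix D. Lower Bound Proof for Condition (II)

We prove Theorem 6. Suppose that (II) fails at $N'$ for $e$. By Lemma 10 we may assume $N'\ge t/\varepsilon$. Pass to the model induced on $U_e$, whose junction tree is the subtree that defines $U_e$.

Let $s$ be its smallest separator size. Then $s\ge cd_{S_e}\ge ct$, so the interaction graph is connected and $D$ is large. Put
$$N=\frac{N'}t,\quad n=C_0N\varepsilon\le N,\quad u=\frac nD,\quad\lambda=\frac ns,\quad\nu=\frac{s^2}D,\quad m=c_1\min\{N,s\},$$
where $c_1$ is a small constant. By Section A.1,

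$$\lambda\le C/t,\qquad\nu\lambda^4/\sqrt m\le C/t.\tag{5}$$

### D.1. Construction of Hard Instances

Set $a_1=d_{F_1}/s$ and $a_i=d_{F_i}/d_{S_i}$ for $i\ge2$. For nonempty $G\subseteq[k]$, write $a_G=\prod_{i\in G}a_i$ and $F_G=\bigcup_{i\in G}F_i$. The first index $i\in G$ has $a_i\le d_{F_i}/s$, and each later index contributes new variables. Hence

$$a_G\le d_{F_G}/s,\qquad a_{[k]}=D/s.\tag{6}$$

Let $\mathcal Q$ be the unit cube with coordinates $z_G$, indexed by the nonempty $G\subseteq[k]$. Let $\mathcal X\subset\mathcal Q$ consist of the points with $z_G=\prod_{i\in G}z_{\{i\}}$ for all $G$. Let $\mathbf e$ be the unit vector of the coordinate $[k]$, and put $\beta=s/D$.

**Lemma 14** *There are measures $\mu_0$ on $\mathcal X$ and $\mu_1$ on $\mathcal Q$, of mass at most $C$, such that*
$$\Gamma f:=\int f\,d(\mu_1-\mu_0)+\beta^{-2}\big(f(\beta\mathbf e)-f(0)-\beta\,\partial_{\mathbf e}f(0)\big)$$
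*vanishes for every polynomial $f$ of degree at most three.*

**Proof** Suppose that such a polynomial is nonnegative on $\mathcal Q$ and nonpositive on $\mathcal X$. On a line through two of its zeros in the open cube, it has two double roots, so it vanishes on that line. Its zero set in the open cube is therefore convex.

This zero set contains the points of $\mathcal X$ in the open cube. These span the space affinely, because distinct monomials are linearly independent. So the zero set has an interior point, and the polynomial is zero.

By separation, the evaluations at points of $\mathcal Q$ and the negated evaluations at points of $\mathcal X$ generate, as a convex cone, the whole dual of the space of cubics. The second term of $\Gamma$ is bounded in this dual space uniformly in $\beta\le1$. It can therefore be cancelled by measures of bounded mass. ∎

Subtracting a Taylor polynomial shows that $|\Gamma f|$ is at most $C$ times the largest fourth derivative of $f$ on $\mathcal Q$.

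**Light part.** Fix $\theta\in[0,1]$. At every cell $x$, draw a Poisson process of *gadgets* $(x,z)$ with intensity $\frac\nu D((1-\theta)\mu_0+\theta\mu_1)$. Also draw independent variables $\xi_y\sim\mathsf{Poi}(\theta)$. Define
$$p(y)=u\Big(1-\theta+\xi_y+\sum\prod_{((x,z),G)}z_G\,a_G\,\mathbb 1[y_{F_G}=x_{F_G}]\Big).$$
The sum is over nonempty collections of distinct gadgets, each assigned a nonempty set $G$, with these sets pairwise disjoint.

At $\theta=0$ all gadgets lie in $\mathcal X$, so
$$p(y)=u\prod_i\Big(1+\sum_{(x,z)}z_{\{i\}}a_i\mathbb 1[y_{F_i}=x_{F_i}]\Big)\in\mathcal C.$$

**Dummy part.** A *seed* is a tuple of cells $b=(x,y^1,\dots,y^j)$, and $j$ is its length. Let $|b|=\prod_vd_v^{n_v}$, where $n_v$ is the number of distinct values that variable $v$ takes in $b$. Counting equality patterns gives

$$\sum_{b\text{ of length }j}1/|b|\le(j+1)^{(j+1)|V|}.\tag{7}$$

Independently of the light part, draw a Poisson process $\omega$ of seeds of length $j\le\ell$. Its intensity is $mR(b)$, where
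$$R(b)=2^{-j}(j+1)^{-(j+1)|V|}/|b|.$$
By (7), the seeds contain at most $4m$ points in expectation. By symmetry these are spread uniformly over the cells.

Let $O(\omega)$ be the set of cells that agree with some seed point on some separator. Let $\mathrm{cl}(\omega)$ be the set of cells all of whose facet values occur among the seed points. With $B=k(\ell+1)^{2k}$, the instance is
$$p^\theta=p\,\mathbb 1_{O(\omega)^c}+B^{-1}\mathbb 1_{\mathrm{cl}(\omega)}.$$
At $\theta=0$ both summands factorize. On every separator they use disjoint sets of values. Their factors can therefore be combined facet by facet, which shows that $p^0\in\mathcal C$.

Call $\omega$ *sparse* if every separator value occurs in at most $\ell+1$ seeds. Even after one fixed seed is added, this fails with probability at most $CDe^{-\ell}\le1/m$. If $\omega$ is sparse, at most $B$ cells of $\mathrm{cl}(\omega)$ share a facet value with a given seed. This follows by extending that facet value along the tree. So the dummy mass is at most the number of seeds.

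By (6) and Mecke's formula, each gadget in a term of $p$ contributes an expected factor at most $C\nu a_G/d_{F_G}\le C$. So the gadget terms have expected total mass at most $Cn$. Each cell lies in $O(\omega)$ with probability at most $4km/s\le10^{-4}$.

Markov's inequality and Lemma 9 now give $|p^1|\le CN$ and $h(p^1)\ge cn$ with probability $0.9$. The constants do not depend on $C_0$. It remains to verify assumption 3 of Lemma 8.

### D.2. A Moment Bound

Link two cells if they agree on some separator, and call a seed *connected* if its points form a connected graph. For a cell $x$, put
$$\bar p_x(y)=u(1+\xi_y)\prod_i\big(1+a_iK_i(y)\big).$$
Here $K_i(y)$ counts the gadgets that agree with $y$ on $F_i$, including one extra gadget at $x$.

**Lemma 15** *For every connected $b=(x,y^1,\dots,y^j)$,*
$$\Big(\mathbb E\prod_{r=1}^j\bar p_x(y^r)^2\Big)^{1/2}\le(j+2)^{Cj}\lambda^jD/|b|.$$

**Proof** Order the points so that $x$ is first and each later point is linked to an earlier one. Call a facet value or a coordinate *old* if it occurs in an earlier point, and *new* otherwise.

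The old coordinates of $y^r$ include a separator and all of its old facets. By (6), the product of $u$ and the $a_i$ of its old facets is at most $\lambda/d_W$, where $W$ is its set of new coordinates. These bounds multiply to $\lambda^jD/|b|$. Therefore
$$\prod_r\bar p_x(y^r)\le\frac{\lambda^jD}{|b|}\,(2+K)^{(k+1)j}\prod a_i.$$
The last product runs over the new facet values that are hit by a gadget. The variable $K$ counts the gadgets that share a facet value with $b$, plus the values of $\xi$ at its distinct points. It is Poisson with mean at most $C(j+1)$.

Square this inequality, and choose one gadget for each value that is hit. This partitions a subset of at most $kj$ values into groups, each with at most one value per facet. There are at most $(j+2)^{Cj}$ such partitions.

By Mecke's formula and (6), a group with facet set $G$ contributes at most
$$C\nu a_G^2/d_{F_G}\le C\nu D/s^2=C.$$
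The remaining factor is at most $\mathbb E(2+kj+K)^{2(k+1)j}\le(j+2)^{Cj}$. ∎

### D.3. Interpolation

Fix any test. Let $\Phi(p)$ be its acceptance probability when the light part is $p$, averaged over the dummy part.

Adding a gadget $(x,z)$ changes $p$ to $p_{x,z}=p+\sum_Gz_Gv_{x,G}$. Each $v_{x,G}$ is nonnegative and supported on $O(x)$, and $p_{x,z}\le\bar p_x$ for all $z\in\mathcal Q$. By (6), $v_{x,[k]}=\lambda\delta_x$. Since $\beta\lambda=u$, increasing $\xi_x$ by one is the same as adding the gadget $(x,\beta\mathbf e)$.

As $\nu/D=\beta^2$, the perturbation formula gives

$$\frac d{d\theta}\mathbb E\Phi(p)=\frac\nu D\sum_x\mathbb E\,\Gamma\big[z\mapsto\Phi(p_{x,z})-\Phi(p)\big].\tag{8}$$

The derivative term of $\Gamma$ accounts for the coefficient $1-\theta$ in $p$.

In a Poisson sample of $p_{x,z}$, the *cluster* of $x$ consists of the points connected to $x$. List them in random order. For a connected seed $b=(x,y)$ of length $j$, the cluster equals $y$ with probability
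$$\pi_z(b)=\frac1{j!}\,e^{-p_{x,z}(O(b))}\prod_rp_{x,z}(y^r).$$
Given this event, the other points form a Poisson sample of $p$ outside $O(b)$. So the conditional acceptance probability $\Psi(b)$ does not depend on $z$. Put $w(b)=D^{-1}\Gamma[z\mapsto\pi_z(b)]$ for connected $b$, and $w(b)=0$ otherwise.

In a fourth derivative of $\pi_z(b)$, at least $4-j$ derivatives fall on the exponential. Each of them costs a factor at most $\bar p_x(O(x))$. Hence
$$|w(b)|\le\frac{C(j+1)^4}D\prod_r\bar p_x(y^r)\sum_{i=(4-j)_+}^4\bar p_x(O(x))^i.$$
Expand the $i$th power as a sum over connected extensions $b'$ of $b$ by $i$ points. These satisfy $\sum_{b'}1/|b'|\le(j+5)^{4|V|}/|b|$. Lemma 15 and Minkowski's inequality give

$$\big(\mathbb Ew(b)^2\big)^{1/2}\le(j+2)^{C(j+1)}\lambda^{\max\{j,4\}}/|b|.\tag{9}$$

Next consider the part $f(z)$ of the bracket in (8) that comes from clusters of more than $\ell$ points. We have $|\Gamma f|\le C\sup|f|+\sup|\partial_{\mathbf e}^2f|$. The derivative $\partial_{\mathbf e}^2$ is $\lambda^2$ times a second difference, obtained by adding up to two copies of $x$ to the sample.

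So $|\Gamma f|$ is at most $C$ times the probability that, under $\bar p_x$, the cluster has at least $\ell-1$ points. Take a union bound over connected seeds of length $\ell-1$. By Lemma 15 and (7), this probability averages to at most $(\ell^C\lambda)^{\ell-1}\le\ell^C\lambda^4/\sqrt m$. Therefore

$$\Big|\frac d{d\theta}\mathbb E\Phi(p)\Big|\le\nu\,\mathbb E\Big|\sum_{b:\,j\le\ell}w(b)\big(\Psi(b)-\Phi(p)\big)\Big|+\frac{\ell^C\nu\lambda^4}{\sqrt m}.\tag{10}$$

### D.4. Masking by the Dummy Part

Fix $p$. For $b=(x,y)\in\omega$, let $E_b=\mathrm{cl}(\omega)\setminus\mathrm{cl}(\omega-b)$ be the set of cells that need $b$. The points of $y$ outside $O(\omega-b)$ lie in $E_b$. Consider the event that the dummy sample on $E_b$ consists of exactly these points, with their multiplicities. Let $I_b$ be the indicator of this event, divided by its probability given $\omega$. Put
$$\mathcal L=\sum_{b\in\omega}f(b)I_b,\qquad f(b)=\frac{w(b)}{mR(b)}.$$

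By Mecke's formula, the term of $b$ corresponds to adding $b$ to an independent $\omega$ and conditioning on this event. The data then have three parts:

- the dummy sample of $\omega$;
- the points of $y$ outside $O(\omega)$;
- a Poisson sample of $p$ outside $O(\omega)\cup O(b)$.

These are exactly the data that define $\Psi(b)$. Hence $\mathbb E[\mathcal L\,\mathbb 1_{\text{accept}}]=\sum w(b)\Psi(b)$ and $\mathbb E\mathcal L=\sum w(b)$. So the sum in (10) has modulus at most $\mathbb E|\mathcal L-\mathbb E\mathcal L|$. We split
$$\mathcal L-\mathbb E\mathcal L=\Big(\sum_{b\in\omega}f(b)-\sum_bw(b)\Big)+\sum_{b\in\omega}f(b)(I_b-1).$$
The first term is centered and has variance $\sum_bw(b)^2/(mR(b))$.

The second term is centered given $\omega$. If $\omega$ is sparse, then $|E_b|\le B$, so $\mathbb E[I_b^2\mid\omega]\le e\,j!\,B^j$. A cell needs at most $k$ seeds, so each $E_b$ meets at most $kB$ of the other sets. Variables $I_b$ with disjoint sets are conditionally independent. The conditional variance is therefore at most
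$$e(kB+1)\sum_{b\in\omega}f(b)^2\,j!\,B^j.$$
By Mecke's formula, the non-sparse $\omega$ contribute at most $2\sum_b|w(b)|/m$ to the expected modulus.

Now average over $p$, and use (5), (7) and (9). The expectation in (10) is at most
$$\Big(\frac1m\sum_{j\le\ell}\ell^{C(j+1)}\lambda^{2\max\{j,4\}}\Big)^{1/2}+\frac{\ell^C\lambda^4}m\ \le\ \frac{\ell^C\lambda^4}{\sqrt m}.$$
Integrating (10) over $\theta$ bounds the total variation distance by $\ell^C\nu\lambda^4/\sqrt m$, which is at most $0.01$ by (5). Lemma 8 proves Theorem 6. ∎

Theorem 4, together with Theorems 5 and 6 at $N'=N^*/2$, proves Result 1.

## Appendix E. Lower Bound Proof for Non-Decomposable Models

We prove Theorem 7. Put $J=\lceil C\log D\rceil$, $H=J^4$ and $\delta=J^{-4}$. Let $q_0$ be a large constant.

### E.1. Construction of Hard Instances

**Strata.** Apply the max-flow min-cut theorem with vertex capacities $\log(d_v/(q_0H))$. Round the exponentiated flow values down, and drop those below $q_0$. We obtain paths $\pi$ from $F$ to $F'$ and integers $q_\pi\ge q_0$ with
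$$\prod_{\pi\ni v}q_\pi\le d_v/(q_0H)\quad\text{for all }v,\qquad\prod_\pi q_\pi\ge\kappa/J^C.$$
Every variable on $\pi$ stores a copy of one digit in $[q_\pi]$. Factors on the edges of $\pi$ force the copies to agree.

Among the facets that meet all these paths, choose two whose intersection $S$ is maximal under inclusion. Give each variable of $S$ one more digit in $[q_0]$. A *stratum* $\sigma$ is a value of all the digits. Their number $K$ satisfies $K\ge\kappa/J^C$. Also $K\ge q_0$: if there are no paths, then $S\ne\emptyset$ by connectivity.

Call a facet *full* if it sees every digit. There are at least two full facets, and all of them contain $S$. By the maximality of $S$, their remainders outside $S$ are disjoint, and they are nonempty.

**Cycles.** By irreducibility, some path outside $S$ joins two different remainders. Let $v_0,\dots,v_r$ be a shortest such path. Then every full facet contains at most one of its vertices.

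The variables $v_0,\dots,v_{r-1}$ store copies of a symbol $a\in\mathbb Z_H$, and $v_r$ stores a symbol $a'\in\mathbb Z_H$. A factor on the last edge forces $a'\in\{a,a+1\}$. Variables that store nothing are constant. Each stratum now has $H$ *even* cells, with $a'=a$, and $H$ *odd* cells.

A positive table on these cells has the form $f(\sigma,a)f'(\sigma,a')$ exactly when, in every stratum, the even and odd products are equal. Such tables lie in $\mathcal C$, since $v_0$ and $v_r$ belong to full facets. Taking limits, so does every table with an even zero and an odd zero in each stratum.

**Entries.** Let $\alpha_0$ and $\alpha_1$ be the laws of $\sin^2(\pi i/J)$ and $\sin^2(\pi(i+\frac12)/J)$, for $i$ uniform in $\{0,\dots,J-1\}$. Their moments of order below $J$ agree. The law $\alpha_0$ has mass $1/J$ at zero, and all nonzero values of both laws are at least $J^{-2}$.

In $p^0$, all entries are independent with law $\alpha_0$. Then $p^0\in\mathcal C$ except with probability $2Ke^{-J^3}$. In $p^1$, each stratum picks a random parity and uses $\alpha_1$ on the cells of that parity instead.

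Expanding the exponential shows that the two mixed Poisson laws of a cell are within total variation distance $\sum_{j\ge J}2^j/j!\le0.01/D$. So assumption 3 of Lemma 8 holds.

### E.2. Distance from the Model

We use the identities $\prod_{i=1}^{J-1}\sin(\pi i/J)=J2^{1-J}$ and $\prod_{i=0}^{J-1}\sin(\pi(i+\frac12)/J)=2^{1-J}$. They give
$$\mathbb E_{\alpha_1}\log\xi-\mathbb E_{\alpha_0}\log\max\{\xi,\delta\}=2(\log J)/J.$$
By Hoeffding's inequality, with probability $0.99$ the corresponding difference of sums is at least $J^3\log J$ in every stratum.

Let $q$ be a strictly positive product of facet factors. Such products are dense in $\mathcal C$. Suppose that $q$ is within $\ell_1$ distance $\delta$ of $p^1$ on a stratum. Passing to $q$ lowers that difference by at most $2J^2\delta$. So the logarithm of the ratio of the even and odd products of $q$ has the sign prescribed by the chosen parity.

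Full facets contribute zero to this logarithm, and every other facet ignores some digit. As a function of $\sigma$, the logarithm therefore lies in a fixed linear space of dimension at most $kK/q_0$. By Sauer's lemma, this space realizes at most $e^{K/100}$ sign patterns.

A fixed pattern agrees with the random parities on more than $3K/4$ strata with probability at most $e^{-K/8}$. Hence, with probability $0.98$, every $q$ is at $\ell_1$ distance more than $\delta$ from $p^1$ on at least $K/4$ strata.

Each stratum has mass at most $2H$, so Cauchy–Schwarz gives $h(p^1)\ge cK\delta^2/H$. Take $N=cK\delta^2/(3H\varepsilon)$. Then $|p^1|\le2HK\le N$ by the assumption on $\varepsilon$, and Lemma 8 proves Theorem 7. ∎

### E.3. Proof of Result 2

Suppose the model is decomposable. By (1), condition (I) holds once $N\ge D^{2/3}/\varepsilon^{4/3}+\sqrt D/\varepsilon^2$. Condition (II) holds once $N\ge D^{6/7}/\varepsilon^{8/7}$. If the facets are disjoint, it holds once $N\ge1/\varepsilon$.

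For the matching lower bounds, fix $\varepsilon$ and let a single alphabet grow. Condition (I) forces $N\ge cD^{2/3}$. If the growing variable lies in a separator, condition (II) forces $N\ge cD^{6/7}$.

Suppose now that the model is not decomposable. It induces an irreducible model in which two facets share a variable $v$, so $\kappa\ge d_v$. Let $d_v$ grow, with all other alphabet sizes and $1/\varepsilon$ polylogarithmic in $d_v$. Theorem 7 then gives $\mathrm{SC}_\Delta\ge D/\mathrm{polylog}\,D$. Learning $P$ shows that $\alpha\le1$ for every model. ∎
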